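# Implicit Bias of Multiscale Graph Neural Networks: Collapse to One Graph Filter and Traps Created by Skip Connections

Claude

*Autonomous unpublished manuscript*

## Abstract

Multiscale Graph Neural Networks (GNNs) connect every layer to the output, so that each neighborhood size can contribute its own features. We ask which of these contributions survive training with the logistic loss, and answer the question for gradient flow on linearized GNNs. First, when the hops carry linearly independent features and the layers stay nonsingular, the network collapses. All hops end up using one feature direction, and the predictor approaches the maximum-margin classifier of a single polynomial graph filter, which is a critical point of the margin. Second, every strict local maximizer of this margin whose lowest power is at least two is learned from an open set of initializations. On a union of cycles, a depth-$H$ network therefore has at least $2^{H-2}$ limits, whereas it has one without skip connections. At all but one of the limits we construct, the margin is suboptimal by an unbounded factor, and the limiting direction of the weights misclassifies a training node although the loss tends to zero.

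## 1 Introduction

Jumping Knowledge Networks (Xu et al., 2018) attach a readout to every layer of a GNN. The readout of layer $l$ sees the $l$-hop neighborhood of a node, so training can in principle pick useful features separately at every scale.

Xu, Zhang, Jegelka and Kawaguchi (2021) analyzed the training of these *multiscale* GNNs in the linearized regime. For the squared loss, they proved linear convergence to a global minimum, provided that the aggregated features have full rank and the layer products stay nonsingular. They also argued that skip connections and depth speed up training, and supported this with cross-entropy experiments. Under cross-entropy, however, separable data admit no minimizer. The weights diverge, and hop $l$ has degree $l+1$ in them, so the hops do not compete on equal terms. This raises a question:

> *Which hops does a multiscale GNN end up using, and how does it combine them?*

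Work on non-homogeneous models (Nacson et al., 2019; Cai et al., 2025) suggests that the deepest hop takes over whenever it can separate the labels. We prove this for one input feature, and for two layers under balanced initialization. In general it is false.

We show that training discards all hops below some integer $k$, and that the remaining hops share one feature direction $u$. The normalized output approaches
$$u^\top X\,(S^k+c_{k+1}S^{k+1}+\dots+c_HS^H),$$
where $X$ holds the node features and $S$ is the aggregation matrix. The coefficients $c_j$ are a critical point of the margin of the filtered features, with no penalty on their size. Conversely, every strict local maximizer with $k\ge2$ attracts an open set of initializations. For $k<H$ these limits are traps that only the skip connections make possible. They occur even when every hop separates the labels by itself and no layer degenerates.

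Section 2 sets up the problem, Section 3 establishes the collapse, and Section 4 studies which filters are learned. Complete proofs are in Appendix A.

## 2 Preliminaries

### 2.1 Notation and Background

A graph on $n$ nodes has adjacency matrix $A$, features $X\in\mathbb R^{m_x\times n}$ and aggregation matrix $S\in\mathbb R^{n\times n}$. GIN uses $S=A+I$, and GCN uses its symmetric normalization. A set $\mathcal I$ of $\bar n$ nodes carries labels $y_i\in\{\pm1\}$, and $\Delta$ is the probability simplex on $\mathcal I$. We write
$$a_{il}=y_i(XS^l)_{*i},\qquad g_l(p)=\sum_{i\in\mathcal I}p_ia_{il}\quad(p\in\Delta).$$
The norm $\|\cdot\|$ is the operator norm for a matrix, and the Euclidean norm for a vector or a tuple of weights.

### 2.2 Problem Setup

**Definition 1** (Multiscale linear GNN; Xu et al., 2021). Let $H\ge1$ and $m_0=m_x$. The weights $\theta$ consist of $B_l\in\mathbb R^{m_l\times m_{l-1}}$ for $1\le l\le H$ and $w_l\in\mathbb R^{m_l}$ for $0\le l\le H$. With $\bar B_l=B_l\cdots B_1$ and $\bar B_0=I$, the output is
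$$f=\sum_{l=0}^Hz_l^\top XS^l,\qquad z_l=\bar B_l^\top w_l .$$

Node $i$ has margin $q_i=\sum_l\langle z_l,a_{il}\rangle$, and $q=\min_iq_i$. The labels are *separable* if some $z=(z_0,\dots,z_H)$ gives $q>0$. We study the gradient flow
$$\frac{d\theta}{dt}=-\nabla L(\theta),\qquad L=\sum_{i\in\mathcal I}\log(1+e^{-q_i}),$$
and measure the weights by $\rho=(\sum_l\|w_l\|^2)^{1/2}$. As in other linear networks (Arora et al., 2018; Du et al., 2018), the flow has conserved matrices. Here they are
$$C_l=B_lB_l^\top-B_{l+1}^\top B_{l+1}-w_lw_l^\top,\qquad 1\le l\le H,\quad B_{H+1}:=0.\tag{1}$$

**Definition 2** (Regular trajectory). A trajectory is *regular* if $\inf_{t\ge0}\min_l\lambda_{\min}(B_l^\top B_l)>0$.

This is a layerwise form of the time-dependent condition of Xu et al. (2021).

**Guarantee via initialization.** Suppose $m_l=m_x$ for all $l$. Downward induction on (1) gives
$$\lambda_{\min}(B_l^\top B_l)\ge\sum_{j\ge l}\lambda_{\min}(C_j)$$
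at all times. Hence the trajectory is regular whenever these sums are positive at initialization, which is an open condition. It holds for *balanced* initializations, by which we mean square layers with $C_l=0$ for $l<H$ and $C_H=\sigma^2I$, $\sigma>0$. Orthogonal layers with zero readouts are an example.

**Definition 3** (Filters). A *filter* is a polynomial $c(x)=\sum_{l=0}^Hc_lx^l$. Put $a_i(c)=\sum_lc_la_{il}=y_i(Xc(S))_{*i}$. The *margin* of $c$ is
$$\gamma(c)=\max_{\|u\|\le1}\min_i\langle u,a_i(c)\rangle=\min_{p\in\Delta}\Big\|\sum_ip_ia_i(c)\Big\|.\tag{2}$$
When $\gamma(c)>0$, the maximizer is a unique unit vector $u(c)$. The filters of *order* $k$ form the affine space
$$\mathcal P_k=\{c:\ c_0=\dots=c_{k-1}=0,\ c_k=1\}.$$

**Definition 4** (Critical and stable filters). Let $c\in\mathcal P_k$ with $\gamma(c)>0$. It is *critical* if some $p\in\Delta$ satisfies
$$\sum_ip_ia_i(c)=\gamma(c)u(c),\qquad\langle u(c),g_j(p)\rangle=0\quad\text{for all }j>k.$$
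It is *stable* if it is a strict local maximizer of $\gamma$ on $\mathcal P_k$.

Where $\gamma$ is differentiable, criticality says that its gradient along $\mathcal P_k$ vanishes. The space $\mathcal P_H$ is the single point $x^H$, the filter of a GNN without skip connections. It is stable whenever its margin is positive.

## 3 Convergence Analysis

### 3.1 The Order of a Trajectory

We first determine how the weights grow. This step needs no condition on the graph beyond separability.

**Proposition 1.** *Let the labels be separable and the trajectory regular. Then $L\to0$, and $\rho$ eventually increases to infinity. There are $k\in\{0,\dots,H\}$, $\gamma_\infty>0$ and a unit vector $u$ such that the following hold.*

*(i) (Margin.) $q/\rho^{k+1}\to\gamma_\infty$.*

*(ii) (Weights.) $\theta/\rho$ converges, and its limit is a network with output $u^\top XS^k$. Moreover, $z_k/\rho^{k+1}\to u$, and $z_l/\rho^{k+1}\to0$ for $l<k$.*

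*(iii) (Speed.)*
$$\limsup_{t\to\infty}\ t\,(\log t)^{2k/(k+1)}L(t)=\frac1{(k+1)\,\gamma_\infty^{2/(k+1)}}.$$

We call $k$ the *order* of the trajectory. The proof is in Appendix A.2.

Proposition 1 does not identify the classifier. The layers above $k$ have norm $o(\rho)$, but they enter terms of higher degree and can contribute to the output at leading order.

### 3.2 Collapse to a Single Filter

Theorem 1 describes that contribution.

**Theorem 1.** *Suppose $\gamma(c)>0$ for every nonzero filter $c$. Take a regular trajectory, with $k,\gamma_\infty,u$ as in Proposition 1. Then $k\ge1$, the set*
$$\mathcal Z=\{(c_0u,\dots,c_Hu):\ c\in\mathcal P_k\text{ is critical},\ u(c)=u,\ \gamma(c)=\gamma_\infty\}$$
*is nonempty, and*
$$\lim_{R\to\infty}\int_R^{2R}\operatorname{dist}\big(z/\rho^{k+1},\mathcal Z\big)^2\,\frac{d\rho}{\rho}=0.\tag{3}$$
*If the vectors $a_{il}$ are linearly independent, then the hypothesis holds and $\mathcal Z$ is a single point.*

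*Proof.* (Sketch) At most times, $B_1$ moves almost radially and has almost rank one. Its velocity is a sum of one term per hop, and the hypothesis prevents these terms from cancelling. This bounds each term and forces a common direction. Stationarity of the upper readouts gives criticality. Appendix A.3 has the full argument. ∎

The network thus starts with $H+1$ independent feature directions and keeps only one. Its limit is a linear predictor followed by a scalar polynomial filter, the form that GPR-GNN (Chien et al., 2021) imposes by design.

**When the condition holds.** Consider GCN or GIN. Suppose each labeled node $i$ has a node at distance exactly $H$ that is farther than $H$ from all other labeled nodes. Then the vectors $(S^l)_{*i}$ are linearly independent. Indeed, in a nontrivial combination, take a term $(i,l)$ with $l$ maximal and evaluate $l$ steps along a shortest path from $i$ to its distant node. Only that term is nonzero. Consequently the $a_{il}$ are independent for almost every $X$ once $m_x\ge(H+1)\bar n$.

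This is a regime of few labels and many features. Independence implies the rank conditions of Xu et al. (2021) and is stronger than they are.

## 4 Implicit Filter Selection

We now ask which critical filters are actually learned.

### 4.1 Traps Created by Skip Connections

Theorem 2 needs no independence assumption, and it gives convergence without the averaging in (3).

**Theorem 2.** *Let $m_l=m_x$ for all $l$, and let $c^*$ be a stable filter of order $k\ge2$. There is an open set of initializations, containing a balanced one, on which the following hold.*

*(i) (Attraction.) The trajectory is regular and has order $k$, with $\gamma_\infty=\gamma(c^*)$ and*
$$z_l/\rho^{k+1}\to c_l^*\,u(c^*)\qquad(0\le l\le H).$$

*(ii) (Layer sizes.) If $c^*_k,\dots,c^*_H$ are all nonzero, then for $k<l\le H$,*
$$\|B_l\|^2\sim\|w_l\|^2\sim|c_l^*/c^*_{l-1}|\,\|w_{l-1}\|.$$
*In particular, $\|B_{k+j}\|=\Theta(\rho^{1/2^j})$.*

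*Proof.* (Sketch) While the network has one dominant hidden direction, its normalized margin is at most about $\gamma(c)$ for the current filter $c$. That margin almost increases, so $c$ cannot leave a local maximum. Escape would require a second hidden direction. For $k\ge2$, the growth rate of the second singular value of $B_1$ is integrable over the whole trajectory. Appendix A.4 has the full argument. ∎

The upper layers in (ii) have sizes $\rho^{1/2},\rho^{1/4},\rho^{1/8},\dots$. All of them vanish from $\theta/\rho$, yet every $z_l$ with $l\ge k$ has the same order of magnitude.

### 4.2 More Depth, More Limits

Stable filters exist on simple graphs, and their number can grow exponentially with depth.

**Theorem 3.** *Let $H\ge2$, $N\ge H-1$ and $m_x\ge(H+1)N$. Take the disjoint union of cycles of lengths $2H+1,\dots,2H+N$, with GCN or GIN aggregation. Label one node of each cycle arbitrarily. There is a nonempty open set of feature matrices for which the following hold.*

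*(i) The vectors $a_{il}$ are linearly independent.*

*(ii) For each $2\le k\le H$, there are at least $\binom{N-1}{H-k}$ stable filters of order $k$ with $c_k,\dots,c_H$ all nonzero.*

*(iii) For each of these filters with $k<H$, some labeled node has $\langle u(c),a_{ik}\rangle<0$.*

The proof, in Appendix A.5, places the roots of the filter in chosen gaps between eigenvalues of $S$.

Take $N=H-1$ and $m_l=m_x$. By Theorem 2, a Gaussian initialization reaches each of $2^{H-2}$ distinct limits of $z/\|z\|$ with positive probability. Without skip connections, every trajectory with $L\to0$ has the same limit $u(x^H)$ (Ji and Telgarsky, 2020). The limits with $k<H$ have two further properties.

**Skip connections can slow training.** A linear GNN without skip connections that fits the data has margin $\Theta(\|\theta\|^{H+1})$ and loss $\Theta(t^{-1}(\log t)^{-2H/(H+1)})$ (Lyu and Li, 2020). In a trap, the margin at equal norm is smaller by a factor of order $\rho^{H-k}$. By Proposition 1(iii), the ratio of the multiscale loss to the plain loss is unbounded. The acceleration found by Xu et al. (2021), which concerns the instantaneous decrease of the loss, therefore need not persist.

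**The limiting weights can be wrong.** By Proposition 1(ii) and Theorem 3(iii), the network with weights $\lim\theta/\rho$ misclassifies a training node. The actual network classifies every training node correctly at all large times.

### 4.3 When the Deepest Hops Win

Theorem 3 produces traps from three layers and several features. With fewer of either, they disappear in the following sense.

**Theorem 4.** *(i) (One feature.) Let $m_x=1$, the labels be separable and the trajectory regular. Its order is the largest $k$ for which some filter in $\mathcal P_k$ has positive margin. The learned filter $c_t(x)=\sum_{j\ge k}(z_j/z_k)x^j$ satisfies*
$$\gamma(c_t)\to\gamma_\infty=\sup_{c\in\mathcal P_k}\gamma(c).$$

*(ii) (Two layers.) Let $H=2$ and let the $a_{il}$ be linearly independent. From every balanced initialization, $z/\rho^3\to(0,0,u(x^2))$.*

The proof is in Appendix A.6. Since the basins in Theorem 2 contain balanced points, three is the smallest depth at which a balanced network can be trapped on independent features.

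## 5 Related Work

**Implicit bias of homogeneous networks.** Margin maximization is known for linear predictors (Soudry et al., 2018) and deep linear networks (Gunasekar et al., 2018; Ji and Telgarsky, 2019). For homogeneous networks, Lyu and Li (2020) and Ji and Telgarsky (2020) prove convergence to KKT points of a margin problem. These points need not be optimal (Vardi et al., 2022), but the normalized margin stays positive, so a given trajectory loses only a constant factor. Our Proposition 1 adapts the smoothed-margin argument of Lyu and Li and the alignment argument of Ji and Telgarsky (2019). Its finite-length step follows the approach of Kurdyka et al. (2000) and Ji and Telgarsky (2020).

**Non-homogeneous networks.** The closest result is that of Cai et al. (2025). For the exponential loss and under a strong separability condition, they show convergence to a KKT point for the top-degree part of the network. This corresponds to our case $k=H$. Kunin et al. (2023) treat quasi-homogeneous models, assuming convergence of the normalized weights and that the highest-rate parameters are needed for separation.

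Nacson et al. (2019) study global minimizers under a growing norm constraint, for sums of homogeneous models with disjoint parameters. They show that an unnecessary shallowest model is discarded and that deeper models are unpenalized at leading order. They conjecture that the discarding continues. Theorem 4(i) is a counterpart of that picture for gradient flow with shared layers. Theorems 2 and 3 show that this counterpart fails with several features. They do not bear on the conjecture for global minimizers.

**Training of GNNs.** Patel et al. (2025) prove convergence under the squared loss for linear GNNs without skip connections. Bechler-Speicher et al. (2024) apply the homogeneous theory to show that GNNs can use an uninformative graph. We know of no earlier description of the filter selected by a multiscale GNN.

## 6 Conclusion

On independent multiscale features, regular gradient flow with the logistic loss reduces a multiscale linear GNN to one feature direction and one critical graph filter. Every stable filter of order at least two is learned from an open set, so skip connections can turn a unique limit into exponentially many.

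Several questions remain open. Outside the basins of Theorem 2, convergence of the hops above $k$ is proved only in the sense of (3). We have not shown that critical filters other than local maxima are almost surely avoided, nor excluded order one when $H\ge3$. Our basins are constructed at large norm, and we give no quantitative bound on their probability under standard initializations.

## A Proofs

Throughout, $K$ is a positive constant that may change from line to line. For $0\le l\le j$, put
$$v_{j,l}=B_{l+1}^\top\cdots B_j^\top w_j,$$
so that $v_{j,j}=w_j$ and $v_{j,0}=z_j$. By convention, $\|v_{j,j+1}\|=1$.

We use three standard facts about semialgebraic sets (see van den Dries and Miller, 1996).

- Each semialgebraic set is a finite union of connected semialgebraic $C^1$ manifolds.
- A semialgebraic family of nonempty sets has a semialgebraic selection.
- A semialgebraic function of one variable is, near $0^+$ or $\infty$, either zero or asymptotic to $bx^\alpha$ with $b\ne0$. In the latter case, $xh'(x)/h(x)\to\alpha$.

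### A.1 Dynamics on a Logarithmic Scale

The flow exists for all time, since $\int\|d\theta/dt\|^2dt\le L(0)$. Put
$$\alpha_i=\frac1{1+e^{q_i}},\quad \alpha=\sum_i\alpha_i,\quad p_i=\frac{\alpha_i}\alpha,\quad g_l=g_l(p),\quad\nu=\sum_ip_iq_i .$$
In the time $\tau$ defined by $d\tau=\alpha\,dt$, we have $d\theta/d\tau=\sum_ip_i\nabla q_i$. Explicitly,
$$\frac{dw_l}{d\tau}=\bar B_lg_l,\qquad\frac{dB_l}{d\tau}=\sum_{j\ge l}v_{j,l}(\bar B_{l-1}g_j)^\top,\qquad\rho\frac{d\rho}{d\tau}=\nu.\tag{4}$$
These equations give
$$\frac{dB_l}{d\tau}B_l^\top=B_{l+1}^\top\frac{dB_{l+1}}{d\tau}+w_l\frac{dw_l^\top}{d\tau}.$$
Adding the transpose shows that (1) is conserved, whatever the vector $p$. Taking traces yields
$$\|B_l\|_F^2=\sum_{j\ge l}\big(\|w_j\|^2+\operatorname{tr}C_j\big),\qquad\|\theta\|^2=\sum_{j\ge0}(j+1)\|w_j\|^2+\sum_{j\ge1}j\operatorname{tr}C_j.\tag{5}$$

Now let the labels be separable and the trajectory regular. Separability bounds $\sum_l\|g_l(p)\|^2$ away from zero on $\Delta$. Regularity and (4) then give
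$$-\frac{dL}{dt}\ge\frac{\alpha^2}K\ge\frac{(1-e^{-L})^2}K.$$
Thus $L\to0$ and $q\to\infty$, and (5) forces $\rho\to\infty$.

Let $F=\log(1/L)$. When $q\ge1$, we have $p_i\le2e^{-(q_i-q)}$, and
$$F=q+O(1),\qquad0\le\nu-q\le\bar n,\qquad\alpha/L=1+O(L),$$
with constants depending only on $\bar n$. In particular $\rho$ is then increasing.

We use $s=\log\rho$ as time and denote $d/ds$ by a prime. A hat denotes division by $\rho$. Then
$$\frac{\theta'}\rho=\hat\theta'+\hat\theta=\frac\rho\nu\sum_ip_i\nabla q_i,\tag{6}$$
and
$$F'=\frac\alpha L\,\nu\,\|\hat\theta'+\hat\theta\|^2=(F+O(1))\,\|\hat\theta'+\hat\theta\|^2 .$$
For large $F$ this says $\|\hat\theta'+\hat\theta\|^2=(\log F)'+O(F'/F^2)$. Integrating gives
$$\log\frac{F(s_2)}{F(s_1)}=\int_{s_1}^{s_2}\big(\|\hat\theta'\|^2+\|\hat\theta\|^2\big)ds+\|\hat\theta(s_2)\|^2-\|\hat\theta(s_1)\|^2+O\Big(\frac1{F(s_1)}\Big).\tag{7}$$
Finally, (4) and (5) give
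$$\|w_j'\|\le K\rho^{j+2}/F.\tag{8}$$

### A.2 Proof of Proposition 1

#### A.2.1 Growth of the margin

By (5), $F=O(\rho^{H+1})$. Let $k\ge0$ be the least integer with $F=O(\rho^{k+1})$, and put
$$\xi^2=\sum_{j<k}\|\hat w_j\|^2,\qquad D=\sum_{j>k}(j-k)\|\hat w_j\|^2.$$

We claim that $\xi^2=O(1/\rho)$. This is trivial for $k=0$, so let $k\ge1$. Then $\phi=\log F-ks$ is unbounded above. By (8) and $\hat w_j'=w_j'/\rho-\hat w_j$,
$$\xi(s)\le e^{-(s-s_1)}+K_1\int_{s_1}^se^{-(s-x)}e^{-\phi(x)}dx.\tag{9}$$
By (5), $\|\hat\theta\|^2\ge k+1-k\xi^2-O(e^{-2s})$. So (7) gives
$$\phi(s)\ge\phi(s_1)+\int_{s_1}^s(1-k\xi^2)\,dx-K,$$
with $K$ independent of $s_1$.

As long as $K_1e^{-\phi}\le1/(2\sqrt k)$ on $[s_1,s]$, inequality (9) gives $k\xi^2\le2ke^{-2(s-s_1)}+1/2$. Hence
$$\phi(s)\ge\phi(s_1)+(s-s_1)/2-K-k.$$
Choose $s_1$ with $\phi(s_1)$ large enough. The condition on $\phi$ then persists forever, and (9) gives $\xi=O(e^{-s/2})$, as claimed. Therefore
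$$\|\hat\theta\|^2=k+1+D+O(1/\rho).\tag{10}$$

Since $F/\rho^{k+1}$ is bounded above, (7) and (10) imply
$$\int^\infty\big(\|\hat\theta'\|^2+D\big)\,ds<\infty.\tag{11}$$
The curve $\hat\theta$ is bounded and has a square-integrable derivative, so $D$ is uniformly continuous. Thus $D\to0$. Now (7) shows that $\log(F/\rho^{k+1})$ has a finite limit, which proves (i). By (8), we also have $\|w_j'\|=O(1)$ and $\|w_j\|=O(\log\rho)$ for $j<k$.

#### A.2.2 Convergence of the normalized weights

Let $\Omega$ be the set of pairs $(\theta,p)$, with $p\in\Delta$ now a free variable, that have the same matrices $C_l$ as the trajectory and satisfy
$$\rho\ge1,\qquad\xi^2\le K/\rho,\qquad q\ge\gamma_\infty\rho/2,\qquad\sum_ip_i(q_i-q)\le\bar n.$$
This set is semialgebraic and contains the trajectory at large times. On $\Omega$ define the semialgebraic functions
$$V=\frac\rho\nu\sum_ip_i\nabla q_i-\hat\theta,\qquad E=\big(\|V\|^2+D+1/\rho\big)^{1/2},\qquad\Gamma=\frac q{\|\theta\|^{k+1}}.$$
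Along the trajectory, $V=\hat\theta'$ and $\Gamma$ has a limit $\Gamma_\infty>0$.

On $\Omega$ we have $\|\hat\theta\|^2=k+1+\sum_j(j-k)\|\hat w_j\|^2+\mathrm{const}/\rho^2$. The vector field (6) conserves the $C_l$ for any $p$, so we may differentiate this identity along it. We obtain
$$\|\hat\theta\|^2-k-1=O(E^2),\qquad\langle V,\hat\theta\rangle=O\big((\xi+\sqrt D)\|V\|+\rho^{-2}\big)=O(E^2).\tag{12}$$

We claim that for some $\epsilon\in(0,1]$, all points of $\Omega$ with $\Gamma$ close enough to $\Gamma_\infty$ satisfy
$$|\Gamma-\Gamma_\infty|\le KE^{1+\epsilon}.\tag{13}$$
Consider the infimum of $E$ on $\{|\Gamma-\Gamma_\infty|=r\}$, which is semialgebraic in $r$. If (13) fails for every $\epsilon$, this infimum is $O(r)$ as $r\to0$. There is then a semialgebraic curve in $\Omega$ on which $|\Gamma-\Gamma_\infty|=r\to0$ and $E\le Kr$.

On this curve $\rho\to\infty$. Parametrize it by $\log\rho$, and denote derivatives by a dot. The power-law asymptotics give
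$$|\dot r|\ge r/K,\qquad\dot{\hat\theta}\to0,\qquad|\dot q_i-\dot q|\le K(q_i-q).$$
The last bound implies
$$\dot q=\sum_ip_i\dot q_i+O(1)=\nu\,\langle V+\hat\theta,\dot{\hat\theta}+\hat\theta\rangle+O(1).$$
Since $\nu/q=1+O(1/\rho)$, it follows that
$$\frac{\dot\Gamma}\Gamma=\langle V,\dot{\hat\theta}\rangle+\langle V,\hat\theta\rangle+\big(\|\hat\theta\|^2-k-1\big)\Big(1+\frac{\langle\hat\theta,\dot{\hat\theta}\rangle}{\|\hat\theta\|^2}\Big)+O(1/\rho).$$
By (12), the right side is $o(E)=o(r)$. This contradicts $|\dot r|\ge r/K$ and proves (13).

Return to the trajectory and put $T(s)=\int_s^\infty E^2$, which is finite by (11). Letting $s_2\to\infty$ in (7) and using (10) gives $T\le K|\Gamma-\Gamma_\infty|+KE^2$. By (13), $T\le KE^{1+\epsilon}$ when $E\le1$. The same bound is trivial when $E>1$. Therefore
$$\|\hat\theta'\|\le E=-T'/E\le-K\,T'\,T^{-1/(1+\epsilon)}.$$
The right side is integrable, so $\hat\theta$ converges.

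In the limit, $\|\hat w_k\|=1$ and the other readouts vanish. By (5), so do the $\hat B_l$ with $l>k$. Dividing (1) by $\rho^2$ and descending from layer $k$ yields unit vectors $e_k,\dots,e_0$ with
$$\hat w_k\to e_k,\qquad\hat B_l\to e_le_{l-1}^\top\quad(1\le l\le k).\tag{14}$$
This proves (ii), with $u=e_0$.

#### A.2.3 The loss

For $1\le l\le k$, equation (5) gives
$$\langle B_l,B_l'\rangle=\rho^2-\sum_{j<l}\langle w_j,w_j'\rangle\sim\rho^2,\qquad\|B_l\|_F\sim\rho.$$
Also $\sum_j\langle w_j,w_j'\rangle=\rho^2$. By Cauchy–Schwarz, $\|\theta'\|^2\ge(k+1-o(1))\rho^2$.

Put $\Lambda=(k+1)\gamma_\infty^{2/(k+1)}$. Since $\frac d{dt}e^F=\|\nabla L\|^2/L^2\sim\nu^2\|\theta'\|^2/\rho^4$, and $\|\nabla L\|/L\le K\rho^H$, we get
$$(\Lambda-o(1))F^{2k/(k+1)}\le\frac d{dt}e^F\le KF^{2H}.$$
These bounds give $F\sim\log t$. Integrating the lower bound shows that the limsup in (iii) is at most $1/\Lambda$.

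Let $\rho_*(t)=(\log t/\gamma_\infty)^{1/(k+1)}$, so that $\rho\sim\rho_*$. Then
$$\frac{d\rho}{dt}=\frac{\alpha\nu}\rho\sim\gamma_\infty\rho_*^kL=\Lambda\,t(\log t)^{2k/(k+1)}L\cdot\frac{d\rho_*}{dt}.$$
A limsup below $1/\Lambda$ would contradict $\rho\sim\rho_*$ after integration. ∎

### A.3 Proof of Theorem 1

Call a sequence of times $s\to\infty$ *quiet* if $\hat\theta'\to0$ along it. Quiet sequences exist by (11).

**Lemma 1.** *In the setting of Proposition 1, take a quiet sequence along which $p$ converges to $\bar p$.*

*(a) We have $\langle u,g_k(\bar p)\rangle=\gamma_\infty$, and $\langle u,g_j(\bar p)\rangle=0$ for $j>k$. If $k=0$, then $g_j(\bar p)=0$ for $j>0$.*

*(b) Suppose $k\ge1$ and all $v_{j,1}/\rho^k$ are bounded along the sequence. Then $z/\rho^{k+1}$ converges along a subsequence to a point of $\mathcal Z$.*

*Proof.* (a) By (6), $\hat w_j'+\hat w_j=(\rho/\nu)\bar B_jg_j$. Hence $\bar B_jg_j/\rho^k$ tends to $\gamma_\infty e_k$ for $j=k$, and to $0$ for $j>k$. In the latter case, regularity gives $\|\bar B_kg_j\|\le K\|\bar B_jg_j\|=o(\rho^k)$. It remains to note that $\bar B_k/\rho^k\to e_ku^\top$ if $k\ge1$, and that $\bar B_0=I$.

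(b) Pass to a subsequence with $v_{j,1}/\rho^k\to\bar v_j$. Put $c_j=\langle e_1,\bar v_j\rangle$ for $j\ge1$, and $c_0=0$. Since $z_j=B_1^\top v_{j,1}$, equation (14) gives $z_j/\rho^{k+1}\to c_ju$. Proposition 1(ii) shows that $c\in\mathcal P_k$.

The $B_1$ component of (6) is
$$\hat B_1'+\hat B_1=\frac\rho\nu\sum_{j\ge1}v_{j,1}g_j^\top.\tag{15}$$
Take the limit and multiply on the left by $e_1^\top$. This gives $\gamma_\infty u=\sum_i\bar p_ia_i(c)$. Proposition 1(i) gives $\min_i\langle u,a_i(c)\rangle=\gamma_\infty$. The two expressions in (2) now show that $\gamma(c)=\gamma_\infty$ and $u(c)=u$. By (a), $c$ is critical. ∎

We now prove the theorem. Since $\gamma(x^H)>0$, no $p\in\Delta$ has $g_H(p)=0$. So $k\ge1$ by Lemma 1(a).

The function $\gamma$ is continuous and homogeneous, so the hypothesis gives
$$\Big\|\sum_jc_jg_j(p)\Big\|\ge\gamma(c)\ge\|c\|/K\qquad\text{for all }c\text{ and all }p\in\Delta.$$
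Applying this to each row of (15) yields
$$\|v_{j,1}\|/\rho^k\le K(1+\|\hat\theta'\|),\qquad\text{and hence}\qquad\|z\|/\rho^{k+1}\le K(1+\|\hat\theta'\|).$$
By Lemma 1(b), $\mathcal Z$ is nonempty and the distance in (3) tends to zero along every quiet sequence. Together with the last display, this shows that for each $\epsilon>0$ the distance is at most $\epsilon+K_\epsilon\|\hat\theta'\|$ at all large times. Now (3) follows from (11).

Finally, suppose the $a_{il}$ are independent. Then $\sum_{i,l}p_ic_la_{il}\ne0$ whenever $c\ne0$, so the hypothesis holds. The equation $\gamma_\infty u=\sum_{i,l}p_ic_la_{il}$ determines all products $p_ic_l$, and thus $c_l=\sum_ip_ic_l$. ∎

### A.4 Proof of Theorem 2

#### A.4.1 Two lemmas

**Lemma 2.** *The margin takes finitely many values on the critical filters of order $k$.*

*Proof.* The triples $(c,u(c),p)$ of Definition 4 form a semialgebraic set. Split it into finitely many connected $C^1$ manifolds on which the support of $p$ is constant. On that support, $\langle u,a_i(c)\rangle=\gamma$. Along a path in one piece, the derivative of $\gamma=\sum_ip_i\langle u,a_i(c)\rangle$ is
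$$\gamma\sum_i\dot p_i+\sum_{j>k}\dot c_j\langle u,g_j(p)\rangle+\gamma\langle\dot u,u\rangle=0.$$
So $\gamma$ is constant on each piece. ∎

For the rest of Appendix A.4, $e_l$ denotes a top left singular vector of the current $B_l$, and $P_l=I-e_le_l^\top$. Let $\sigma_2$ denote the second singular value, taken to be zero in dimension one. Put $\eta=1/(H+1)$.

**Lemma 3.** *Suppose $\|C_l\|\le2$ for all $l$, and $\sigma_2(B_1)\le3$. For $1\le l\le j\le H$, the following hold with constants depending only on $H$.*

*(a) $\sigma_2(B_l)+\|P_lw_l\|+\|P_lB_{l+1}^\top\|\le K$. In particular, $\|P_lv_{j,l}\|\le K\|v_{j,l+1}\|$.*

*(b) $\|v_{j,l}\|\le K(1+\|v_{j,l-1}\|)^{1-\eta}$.*

*(c) $\|z_j\|=(1+o(1))\,\|w_j\|\prod_{m\le j}\|B_m\|$, uniformly as $\|w_j\|\to\infty$.*

*Proof.* (a) By (1),
$$B_{l+1}^\top B_{l+1}+w_lw_l^\top\preceq B_lB_l^\top+2I.$$
Comparing second eigenvalues gives $\sigma_2(B_{l+1})^2\le\sigma_2(B_l)^2+2$. Multiplying on both sides by $P_l$ gives the other bounds.

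(b) We may assume $v_{j,l}\ne0$. For $l\le m\le j+1$, put $r_m=\|v_{j,m-1}\|/\|v_{j,m}\|$. For $m\le j$ and $v=v_{j,m}$, equation (1) gives
$$\|B_m^\top v\|^2\ge\|B_{m+1}v\|^2+\langle w_m,v\rangle^2-2\|v\|^2.$$
If $m<j$, then $\|v\|^2=\langle B_{m+1}v,v_{j,m+1}\rangle$, so $\|B_{m+1}v\|\ge r_{m+1}\|v\|$. If $m=j$, then $\langle w_m,v\rangle=r_{m+1}\|v\|$. In both cases,
$$r_m^2\ge r_{m+1}^2-2.\tag{16}$$
The norm $\|v_{j,l}\|=r_{l+1}\cdots r_{j+1}$ is a product of at most $H$ factors. If it is large, some factor is at least $\|v_{j,l}\|^{1/H}$, and (16) gives $r_l\ge\frac12\|v_{j,l}\|^{1/H}$. Thus $\|v_{j,l-1}\|\ge\frac12\|v_{j,l}\|^{1+1/H}$, which implies (b).

(c) Starting from $r_{j+1}=\|w_j\|$, inequality (16) shows that all ratios tend to infinity. By (a), $\|P_mv_{j,m}\|=o(\|v_{j,m}\|)$. Hence $r_m=(1+o(1))\|B_m\|$ for $1\le m\le j$. ∎

#### A.4.2 The initializations

Write $\gamma^*=\gamma(c^*)$ and $u^*=u(c^*)$. By Lemma 2 and continuity, there is $\delta>0$ with two properties. On the closed $\delta$-ball around $c^*$ in $\mathcal P_k$, the filter $c^*$ is the unique maximizer of $\gamma$. No other filter in this ball is critical.

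For large $R$, set
$$w_l=\omega_lu^*,\qquad B_l=I+(b_l-1)u^*u^{*\top},\qquad b_l=\Big(1+\sum_{j\ge l}\omega_j^2\Big)^{1/2}.$$
Here $\omega_l=0$ for $l<k$, $\omega_k=R$, and
$$\omega_j=\frac{c_j^*R}{b_{k+1}\cdots b_j}\qquad(j>k).$$
This system has a solution by Brouwer's theorem, because its right side maps the box $\{|\omega_j|\le|c_j^*|R\}$ into itself. Since $b_j\ge|\omega_j|$, the solution has $\omega_j^2\le|c_j^*|R$.

This point is balanced with $C_H=I$, and $z_j=c_j^*R\,b_1\cdots b_k\,u^*$. It therefore has an open neighborhood $U_R$ from which all trajectories are regular, and on which
$$\|C_l\|\le2,\qquad\sigma_2(B_1)\le2,\qquad\rho\ge R/2,\qquad\|w_j\|\le1\quad(j<k),$$
$$\|\hat\theta\|^2=k+1+o(1),\qquad z_j/\rho^{k+1}=c^*_ju^*+o(1).$$
Here and in Appendix A.4.3, $o(1)$ refers to $R\to\infty$. All estimates are uniform in time and over $U_R$, and $K$ does not depend on $R$.

#### A.4.3 The trajectory cannot escape

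The labels are separable because $\gamma^*>0$. For large $R$, the estimates of Appendix A.1 apply from the initial time. Define $c=c(s)\in\mathcal P_k$ by $c_j=\langle z_j,z_k\rangle/\|z_k\|^2$ for $j\ge k$. Consider the maximal initial interval on which
$$F>\tfrac12\gamma^*\rho^{k+1},\qquad\|w_k\|>\rho/2,\qquad\|c-c^*\|<\delta,\qquad\sigma_2(B_1)<3.\tag{17}$$
We show that all four inequalities hold there with room to spare.

**Step 1: the first $k$ layers.** By (8), $\|w_j\|\le K\log\rho$ for $j<k$. So (10) holds uniformly, and (7) gives
$$F/\rho^{k+1}\ge(\gamma^*-o(1))\,e^{D}.\tag{18}$$
By (5) and Lemma 3(a), $\|B_l\|=(1+o(1))\rho$ for $l\le k$. Lemma 3(c) then gives
$$\rho^{k+1}/3\le\|z_k\|\le(1+o(1))\rho^{k+1}.$$

**Step 2: the deeper hops are almost parallel to $z_k$.** Fix $j>k$, and write
$$v_{j,k}=\kappa w_k+d,\qquad\kappa=\frac{\langle v_{j,k},e_k\rangle}{\langle w_k,e_k\rangle},\qquad d=P_kv_{j,k}-\kappa P_kw_k.$$
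Lemma 3(a) gives $|\langle w_k,e_k\rangle|\ge\rho/3$, so $|\kappa|\le3\|v_{j,k}\|/\rho$. By Lemma 3(a) and (b),
$$\|d\|\le K(\|v_{j,k+1}\|+|\kappa|)\le K\rho^{-\eta}(\rho+\|v_{j,k}\|).$$
Since $z_j=\kappa z_k+\bar B_k^\top d$, we have
$$|\kappa-c_j|\le K\|d\|/\rho,\qquad\|z_j-c_jz_k\|\le K\rho^k\|d\|.$$
The coefficient $c_j$ is bounded by (17), so $\|v_{j,k}\|\le K\rho+K\|d\|$. For large $R$, we can absorb the last term and obtain
$$\|v_{j,k}\|\le K\rho,\qquad\|v_{j,k+1}\|\le K\rho^{1-\eta},\qquad\|z_j-c_jz_k\|\le K\rho^{k+1-\eta}.\tag{19}$$

**Step 3: the filter stays near $c^*$.** The hops below $k$ contribute $O(\rho^{k-1}\log\rho)$ to the margins. With (19), this gives
$$F=\min_i\langle z_k,a_i(c)\rangle+O(\rho^{k+1-\eta})\le\|z_k\|\,\gamma(c)+K\rho^{k+1-\eta}.\tag{20}$$
Comparing with (18), we find $(\gamma^*-o(1))e^D\le\gamma(c)+o(1)$. By the choice of $\delta$, both $D$ and $\|c-c^*\|$ are $o(1)$. Also $\|\hat w_k\|^2\ge1-D-\xi^2=1-o(1)$. Together with (18), this improves the first three inequalities in (17).

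**Step 4: no second direction grows.** This is the step that uses $k\ge2$. The vector $x=B_2^\top e_2$ satisfies $B_2^\top B_2x=\|B_2\|^2x$ and $\|x\|=\|B_2\|=(1+o(1))\rho$. By (1),
$$\|B_2\|^2P_1x=P_1B_1B_1^\top x-P_1w_1\langle w_1,x\rangle-P_1C_1x.$$
We have $\|P_1B_1B_1^\top\|\le9$, $\|P_1w_1\|\le K$ and $\|w_1\|\le K\log\rho$. Hence $\|P_1x\|\le K\rho^{-1}\log\rho$.

For $j\ge2$, split $v_{j,2}$ along $e_2$ and its orthogonal complement. Lemma 3(a) gives
$$\|P_1v_{j,1}\|\le\|P_1x\|\,\|v_{j,2}\|+K\|v_{j,3}\|.$$
By (19) and $\|B_l\|\le K\rho$, we have $\|v_{j,2}\|\le K\rho^{k-1}$. Likewise, $\|v_{j,3}\|$ is at most $K\rho^{1-\eta}$ if $k=2$, and at most $K\rho^{k-2}$ if $k\ge3$. Since also $\|P_1v_{1,1}\|\le K$,
$$\|P_1v_{j,1}\|\le K\rho^{k-1-\eta}\qquad\text{for all }j\ge1.$$

Every matrix $M$ satisfies $\sigma_2(M)\le\|P_1M\|$, with equality at the current $B_1$. The upper right derivative of $\sigma_2(B_1)$ is therefore at most
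$$\|P_1B_1'\|\le\frac{K\rho^2}\nu\sum_{j\ge1}\|P_1v_{j,1}\|\le K\rho^{-\eta}=Ke^{-\eta s}.$$
Integrating gives $\sigma_2(B_1)\le2+KR^{-\eta}$. Hence, for large $R$, (17) holds forever.

#### A.4.4 The limit

Fix such an $R$ and a trajectory from $U_R$, and let $s\to\infty$. By (18) and (20), the order is $k$. By (19), all $v_{j,1}/\rho^k$ are bounded.

Lemma 1(b) then gives a subsequence along which $c(s)$ tends to a critical filter with margin $\gamma_\infty$ and direction $u$. This filter lies in the closed $\delta$-ball, so it is $c^*$. Thus $\gamma_\infty=\gamma^*$ and $u=u^*$. Now (20) gives $\liminf\gamma(c(s))\ge\gamma^*$, so $c(s)\to c^*$. With (19), this proves (i).

For (ii), all $\|z_j\|$ with $j\ge k$ are of order $\rho^{k+1}$. We first show by induction that $\|w_j\|\to\infty$ for $j\ge k$. This holds for $j=k$.

Suppose it holds for $j-1$. Lemma 3(c) for $z_{j-1}$ and the bound $\|z_j\|\le\|w_j\|\prod_{l\le j}\|B_l\|$ give $\|w_j\|\|B_j\|\to\infty$. If $w_j$ were bounded along a sequence, then by (5) some $w_m$ with $m>j$ would diverge along a subsequence. The norms $\|B_l\|$ are bounded below by regularity, so Lemma 3(c) would give $\|z_m\|/\|z_j\|\to\infty$. This is a contradiction.

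Lemma 3(c) now applies to every $j\ge k$ and gives
$$\|w_l\|\,\|B_l\|\sim|c_l^*/c_{l-1}^*|\,\|w_{l-1}\|\qquad(l>k).$$
Since $\|B_l\|\to\infty$, we get $\|w_l\|=o(\|w_{l-1}\|)$. Then (5) and Lemma 3(a) give $\|B_l\|\sim\|w_l\|$, which completes the proof. ∎

### A.5 Proof of Theorem 3

Let $n_i=2H+i$, and number the nodes of cycle $i$ by $\mathbb Z/n_i$, with the labeled node at $0$. Define $X^0$ as follows. For $i\le N$, row $i$ equals $\cos(2\pi v/n_i)$ at node $v$ of cycle $i$, and is zero elsewhere. The remaining rows are zero.

Row $i$ is an eigenvector of $S$. Its eigenvalue $\mu_i$ is $1+2\cos(2\pi/n_i)$ for GIN, and one third of this for GCN. Thus $0<\mu_1<\dots<\mu_N$. The vector $a_i(c)$ is $y_ic(\mu_i)$ times the $i$-th coordinate vector. When no $c(\mu_i)$ vanishes, it follows that
$$\gamma(c)^{-2}=\sum_{i=1}^Nc(\mu_i)^{-2},\qquad\langle u(c),a_{ik}\rangle=\frac{\gamma(c)\,\mu_i^k}{c(\mu_i)}.\tag{21}$$

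Fix $k$, put $d=H-k$, and choose $d$ of the $N-1$ intervals $(\mu_i,\mu_{i+1})$. Let $\mathcal R$ be the set of filters
$$x^k\prod_{m=1}^d(1-x/t_m)$$
with one root $t_m$ in each chosen interval. This set is bounded. Its filters have $c_k,\dots,c_H\ne0$, because the roots $t_m$ are positive.

Equivalently, $\mathcal R$ consists of the $c\in\mathcal P_k$ whose values at $\mu_1,\dots,\mu_N$ are nonzero, start positive, and change sign exactly across the chosen intervals. So $\mathcal R$ is open and convex in $\mathcal P_k$, and different choices give disjoint sets.

On $\mathcal R$, the function $\sum_ic(\mu_i)^{-2}$ tends to infinity at the boundary. Its Hessian in a direction $h\in\operatorname{span}(x^{k+1},\dots,x^H)$ is
$$6\sum_i h(\mu_i)^2c(\mu_i)^{-4}.$$
This is positive for $h\ne0$, because such an $h$ has at most $d-1<N$ positive roots. Hence $\mathcal R$ contains a nondegenerate maximizer of $\gamma$. If $d\ge1$, this maximizer has $c(\mu_i)<0$ for some $i$. By (21), claims (ii) and (iii) hold at $X^0$.

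It remains to perturb $X^0$. Let $Q$ be the Gram matrix of the vectors $a_i(c)$. Wherever $Q$ is invertible and $Q^{-1}\mathbf 1$ has positive entries, (2) gives $\gamma^{-2}=\mathbf 1^\top Q^{-1}\mathbf 1$. Thus $\gamma$ and $u$ are smooth in $(c,X)$ near each maximizer. By the implicit function theorem, (ii) and (iii) hold on a neighborhood of $X^0$.

The cycles satisfy the distance condition of Section 3.2. So (i) holds on an open dense set of matrices $X$, and we intersect the two sets. ∎

### A.6 Proof of Theorem 4

#### A.6.1 One feature

Here $u=\pm1$. Lemma 1(a) gives $\bar p$ with $|g_k(\bar p)|=\gamma_\infty$ and $g_j(\bar p)=0$ for $j>k$. By (2), every filter with $c_0=\dots=c_{k-1}=0$ satisfies $\gamma(c)\le|c_k|\gamma_\infty$. Hence no filter of order above $k$ has positive margin, and $\gamma\le\gamma_\infty$ on $\mathcal P_k$.

Conversely, Proposition 1(ii) gives $q\le|z_k|\gamma(c_t)+o(\rho^{k+1})$ and $|z_k|\sim\rho^{k+1}$. By Proposition 1(i), $\liminf\gamma(c_t)\ge\gamma_\infty$. ∎

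#### A.6.2 Two layers

By Theorem 1 and Proposition 1(ii), it suffices to exclude $k=1$. Suppose $k=1$. Then $d\tau/ds=\rho^2/\nu\to1/\gamma_\infty$, so $\tau\to\infty$. We construct a quantity that blows up at a finite value of $\tau$. In this proof a dot denotes $d/d\tau$.

Put
$$\kappa=(\sigma^2+\|w_2\|^2)^{1/2},\qquad r=B_2^\top w_2/\kappa.$$
From $B_2B_2^\top=\sigma^2I+w_2w_2^\top$ we get $\|r\|=\|w_2\|$, $B_2^{-1}w_2=r/\kappa$ and $B_2^\top B_2=\sigma^2I+rr^\top$.

Write $B=B_1$, $w=w_1$ and $h=Bg_2$. By (4), $\dot\kappa=\langle r,h\rangle$, and the derivative of $\kappa r$ is $\kappa^2h+r\langle r,h\rangle$. Therefore
$$\dot r=\kappa Bg_2,\qquad\dot w=Bg_1,\qquad\dot B=wg_1^\top+\kappa rg_2^\top,\qquad BB^\top=\sigma^2I+ww^\top+rr^\top.$$

The last identity shows that $\chi=B^{-1}w$ and $\zeta=B^{-1}r$ have norm at most one. Taking determinants in it shows that $J=|\det B|/\|w\|$ satisfies
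$$1/K\le J\le K\kappa$$
at large times. By (14) and $\hat B\chi=\hat w$, we have $\langle u,\chi\rangle\to1$, so $\chi\to u$. Also $B^\top w/\|w\|^2\to u$. Differentiating gives
$$\frac{\dot J}J=\langle g_1,\chi\rangle+\kappa\langle g_2,\zeta\rangle-\frac{\langle B^\top w,g_1\rangle}{\|w\|^2}=\kappa\langle g_2,\zeta\rangle+o(1),$$
$$\dot\zeta=\kappa g_2-\chi\langle g_1,\zeta\rangle-\kappa\zeta\langle g_2,\zeta\rangle.$$

By Theorem 1, $\gamma_\infty u=g_1(\bar p)+c_2g_2(\bar p)$ for some $\bar p\in\Delta$. By independence, $u$ lies outside the span of the $a_{i2}$. So there is a vector $b\perp u$ with $\langle b,a_{i2}\rangle=1$ for all $i$. Then $\langle b,g_2\rangle=1$ at all times, and $\langle b,\chi\rangle\to0$.

Put $M=J\langle b,\zeta\rangle$. The terms containing $\kappa\langle g_2,\zeta\rangle$ cancel in its derivative, leaving
$$\dot M=J(\kappa+o(1)).$$
Since $\kappa\ge\sigma$, $1/K\le J\le K\kappa$ and $|M|\le\|b\|J$, we obtain $\dot M\ge(1+M^2)/K$ for all large $\tau$. No solution of this inequality exists on a half-line, which contradicts $\tau\to\infty$. Hence $k=2$. ∎
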